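# Limiting Privacy Breaches by Exchanging Two Records

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The amplification theorem of Evfimievski, Gehrke and Srikant concerns a randomization operator on a finite set of records. Suppose that the probabilities with which any two records produce a given output differ by a factor of at most $\gamma$. If $0<\rho_1<\rho_2<1$ and $\gamma\rho_1(1-\rho_2)<\rho_2(1-\rho_1)$, then this output cannot move the probability of any property from at most $\rho_1$ to at least $\rho_2$, or in the opposite direction, whatever the prior.

We prove this theorem at full strength with one identity and one chain of inequalities. We pair a record from the prior with a record from the posterior and exchange the two. The argument covers both directions at once. It selects no extremal records, never conditions on the property, and has no degenerate cases. The underlying inequality is classical; our contribution is a more economical proof of the theorem.

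## 1. INTRODUCTION

An organization that collects personal data often needs only statistics about a population, while each contributor worries about a single record. Randomization serves both parties, provided one can prove that a randomized record reveals little about its source. This paper simplifies the proof of one of the basic guarantees of this kind.

**Randomization Approach** Warner [11] proposed that survey respondents randomize their answers, and Agrawal and Srikant [1] used randomized records for data mining. Evfimievski, Gehrke and Srikant [7] introduced the *amplification condition*, which bounds the ratios of an operator's transition probabilities. Imposed on all outputs with $\gamma=e^\varepsilon$, it is now called $\varepsilon$-local differential privacy [10]. The main theorem of [7], Statement 1 there, says that this condition limits privacy breaches for every prior and every property. Boreale and Paolini [3] and Chai and Nayak [4] later characterized the operators that satisfy related breach criteria.

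**Earlier Proofs** The proof in [7] selects two extremal records, one with the property and one without it. It bounds two posterior probabilities, checks that one bound can be divided by the other, and finally reduces downward breaches to upward ones.

The simplest earlier argument we know uses the odds form of Bayes' formula: posterior odds equal prior odds times a likelihood ratio, and this ratio is bounded by averaging. The calculation is standard in differential privacy; see, for example, Ghosh and Kleinberg [8, Section 2]. We take it as the baseline for comparison.

**Related Ideas** Bounds on the cross-ratios of two distributions underlie Hilbert's projective metric, as used by Birkhoff [2], and the density ratio classes of DeRobertis and Hartigan [6]. It is known that such a bound passes from points to events; see Cohen and Fausti [5, equation (17)]. The middle inequality of our proof is an instance of this fact, which we prove directly. Writing a product of sums as a double sum and exchanging the indices is also an old device, familiar from Chebyshev's sum inequality [9].

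**Paper Outline** Section 2 fixes notation and describes the idea. Section 3 recalls the two kinds of breach. Section 4 proves the theorem and compares the proof with the earlier ones. Section 5 concludes.

## 2. OVERVIEW

### 2.1 Basic Notions

**The Model** We work in the model of [7]. A client holds a record $X$ drawn from an arbitrary distribution $\pi$ on a finite set $V_X$. The server sees $Y=R(X)$, where the operator $R$ turns $x\in V_X$ into an element $y$ of a finite set $V_Y$ with probability $p[x\to y]$.

**Prior and Posterior** We call $\pi$ the *prior*. For a fixed output $y$ with $\mathbf P[Y=y]>0$, the *posterior* is

$$\sigma(x)\;:=\;\mathbf P[X=x\mid Y=y]\;=\;\frac{\pi(x)\,p[x\to y]}{\mathbf P[Y=y]}.$$

A *property* is a subset $Q\subseteq V_X$. For a distribution $\mu$ on $V_X$ we write $\mu(Q)=\sum_{x\in Q}\mu(x)$.

### 2.2 Contributions

**Exchanging Two Records** Draw one record from the posterior and, independently, one from the prior. Exchanging their values changes the probability of the pair by a factor of at most $\gamma$, because the prior contributes the same weight to both arrangements. A breach would make one arrangement of "has the property" and "lacks the property" too likely compared with the other.

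**One Argument for Both Breaches** The exchange does not depend on which distribution is the prior and which is the posterior. That is also the only difference between upward and downward breaches, so a single argument excludes both.

## 3. PRIVACY BREACHES

**Definition 1** ([7]). *Let $0<\rho_1<\rho_2<1$ and $\mathbf P[Y=y]>0$. The output $y$ causes an* upward $\rho_1$-to-$\rho_2$ breach *for a property $Q$ if*

$$\pi(Q)\le\rho_1\quad\text{and}\quad\sigma(Q)\ge\rho_2 .$$

*It causes a* downward $\rho_2$-to-$\rho_1$ breach *for $Q$ if*

$$\pi(Q)\ge\rho_2\quad\text{and}\quad\sigma(Q)\le\rho_1 .$$

**Example 1.** Let the record be a bit that is reported truthfully with probability $3/4$ and flipped otherwise, and let $Q=\{1\}$. If $\pi(Q)=1/4$, the output $1$ gives $\sigma(Q)=1/2$, an upward $1/4$-to-$1/2$ breach. If $\pi(Q)=1/2$, the output $0$ gives $\sigma(Q)=1/4$, a downward $1/2$-to-$1/4$ breach.

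## 4. AMPLIFICATION

### 4.1 General Approach

**Definition 2** ([7]). *Let $\gamma\ge1$, and let $y$ be an output with $p[x\to y]>0$ for some $x$. The operator $R$ is* at most $\gamma$-amplifying for $y$ *if*

$$p[x\to y]\;\le\;\gamma\,p[x'\to y]\qquad\text{for all }x,x'\in V_X. \tag{1}$$

**Statement 1** (the amplification theorem of [7]). *Let $R$ be at most $\gamma$-amplifying for $y$, and let $0<\rho_1<\rho_2<1$ satisfy*

$$\frac{\rho_2}{\rho_1}\cdot\frac{1-\rho_1}{1-\rho_2}\;>\;\gamma. \tag{2}$$

*Then, for every prior and every property, $y$ causes no upward $\rho_1$-to-$\rho_2$ breach and no downward $\rho_2$-to-$\rho_1$ breach.*

*Proof.* In a breach of either kind for $Q$, one of the distributions $\pi,\sigma$, call it $\mu$, has $\mu(Q)\ge\rho_2$, and the other, call it $\nu$, has $\nu(Q)\le\rho_1$. For all $x,x'\in V_X$,

$$\sigma(x)\,\pi(x')\;=\;\frac{\pi(x)\,\pi(x')}{\mathbf P[Y=y]}\cdot p[x\to y].$$

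The fraction is symmetric in $x$ and $x'$, so by (1) each of the products $\sigma(x)\pi(x')$ and $\sigma(x')\pi(x)$ is at most $\gamma$ times the other. Hence

$$\rho_2(1-\rho_1)\;\le\sum_{x\in Q,\;x'\notin Q}\mu(x)\,\nu(x')\;\le\;\gamma\sum_{x\in Q,\;x'\notin Q}\mu(x')\,\nu(x)\;\le\;\gamma\,(1-\rho_2)\,\rho_1, \tag{3}$$

since the two sums equal $\mu(Q)(1-\nu(Q))$ and $(1-\mu(Q))\,\nu(Q)$. This contradicts (2). $\square$

The proof is complete. The remaining remarks describe its scope.

**Sharpness.** Condition (2) cannot be weakened; for related characterizations see [3, 4]. Write $\Gamma>1$ for its left side, and suppose that $p[x\to y]>0$ and $p[x\to y]\ge\Gamma\,p[x'\to y]$ for some $x,x'$. Give $x$ prior probability $\rho_1$ and $x'$ prior probability $1-\rho_1$. Then

$$\sigma(x)\;\ge\;\frac{\rho_1}{\rho_1+(1-\rho_1)/\Gamma}\;=\;\rho_2,$$

which is an upward breach for $\{x\}$. Example 1 lies on this boundary, with $\gamma=\Gamma=3$.

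**Background Knowledge.** Suppose the server also knows that $Z=z$, an event of positive probability, where $Z$ and $Y$ are independent given $X$. Conditioning on this event leaves the transition probabilities unchanged. As in [7], Statement 1 then applies with the prior $\pi(x)=\mathbf P[X=x\mid Z=z]$.

### 4.2 Comparison with Earlier Proofs

To make the comparison checkable, we write out the odds argument as a full proof of Statement 1. Put $a=\pi(Q)$ and $b=\sigma(Q)$, and first assume an upward breach.

1. We have $a\le\rho_1<1$, and $a>0$ because $b>0$. So we may condition on $Q$ and on its complement.
2. The likelihoods $L_1=\mathbf P[Y=y\mid X\in Q]$ and $L_0=\mathbf P[Y=y\mid X\notin Q]$ are weighted averages of the numbers $p[x\to y]$. So (1) gives $L_1\le\gamma L_0$.
3. Since $b>0$, we have $L_1>0$. Therefore $L_0>0$ and $b<1$, and Bayes' formula gives
$$\frac{b}{1-b}=\frac{L_1}{L_0}\cdot\frac{a}{1-a}\le\gamma\,\frac{a}{1-a}.$$
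4. The function $t/(1-t)$ is increasing on $[0,1)$, so $\rho_2/(1-\rho_2)\le\gamma\rho_1/(1-\rho_1)$, contrary to (2).
5. For a downward breach, pass to the complement of $Q$ and check that (2) is unchanged by $(\rho_1,\rho_2)\mapsto(1-\rho_2,1-\rho_1)$. Alternatively, repeat the steps with the bound $L_0\le\gamma L_1$.

In our proof, the termwise comparison in (3) takes the place of Step 2, and the two outer inequalities take the place of Step 4. Step 1, the positivity checks of Step 3, and Step 5 are no longer needed. Inequality (3) involves no division, so zero probabilities require no attention, and the names $\mu,\nu$ cover both directions.

| Ingredient | Proof in [7] | Odds argument | Section 4.1 |
|---|---|---|---|
| Auxiliary objects | two extremal records | two conditional likelihoods | none |
| Excluding trivial properties | yes | yes | no |
| Checking denominators other than $\mathbf P[Y=y]$ | yes | yes | no |
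| Converting probabilities to odds | yes | yes | no |
| Further step for downward breaches | yes | yes | no |

**Table 1: What each proof uses besides Bayes' formula and summation of inequalities.**

The odds argument is already short, so the saving over it is modest. The two are also closely related: the middle inequality of (3) is the odds bound with its denominators cleared. The saving comes from proving that form directly and using its symmetry. We do not know of an earlier proof of Statement 1 arranged in this way, although so elementary an argument may have been noticed before. Our step-by-step comparison covers only the two earlier proofs in Table 1, not the proofs of the broader characterizations in [3, 4].

## 5. CONCLUSION

We proved the amplification theorem of [7], with its original hypotheses and its sharp threshold, by exchanging a record drawn from the prior with one drawn from the posterior. The proof uses only Bayes' formula and a termwise comparison of two sums, and it treats upward and downward breaches together. We have not addressed the separate results of [7] on itemset randomization, compression and worst-case information.

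We end with a question for further work.

- Does the exchange also shorten the analysis of breaches when (1) is assumed only for neighboring databases and the prior has correlations, as in [8]?

## 6. REFERENCES

[1] R. Agrawal and R. Srikant. Privacy-preserving data mining. In *Proc. ACM SIGMOD Conference on Management of Data*, pages 439–450, 2000.

[2] G. Birkhoff. Extensions of Jentzsch's theorem. *Transactions of the American Mathematical Society*, 85:219–227, 1957.

[3] M. Boreale and M. Paolini. Worst- and average-case privacy breaches in randomization mechanisms. In *Proc. 7th IFIP International Conference on Theoretical Computer Science*, pages 72–86, 2012.

[4] J. Chai and T. K. Nayak. A criterion for privacy protection in data collection and its attainment via randomized response procedures. *Electronic Journal of Statistics*, 12(2):4264–4287, 2018.

[5] S. N. Cohen and E. Fausti. Hyperbolic contractivity and the Hilbert metric on probability measures. arXiv:2309.02413, version of November 2024.

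[6] L. DeRobertis and J. A. Hartigan. Bayesian inference using intervals of measures. *Annals of Statistics*, 9(2):235–244, 1981.

[7] A. Evfimievski, J. Gehrke, and R. Srikant. Limiting privacy breaches in privacy preserving data mining. In *Proc. ACM Symposium on Principles of Database Systems*, 2003.

[8] A. Ghosh and R. Kleinberg. Inferential privacy guarantees for differentially private mechanisms. arXiv:1603.01508, 2016.

[9] G. H. Hardy, J. E. Littlewood, and G. Pólya. *Inequalities*. Cambridge University Press, 1934.

[10] S. P. Kasiviswanathan, H. K. Lee, K. Nissim, S. Raskhodnikova, and A. Smith. What can we learn privately? *SIAM Journal on Computing*, 40(3):793–826, 2011.

[11] S. L. Warner. Randomized response: A survey technique for eliminating evasive answer bias. *Journal of the American Statistical Association*, 60(309):63–69, 1965.
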